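# Oracle complexity of pseudoconvex minimization over convex sets defined by weakly convex constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the dimension-free oracle complexity of minimizing a Lipschitz pseudoconvex function over a convex set defined by nondegenerate, Lipschitz, weakly convex constraints, when a Slater point is given. It is $A^2(\kappa^{2/3}+\varepsilon^{-2})$, where $A$ and $\kappa$ are the normalized Lipschitz and weak convexity constants of the constraint. The same number of queries gives a point close to an $\varepsilon$-KKT point. For smooth constraints and a linear objective the complexity is $\kappa^{2/3}+\sqrt{\kappa/\varepsilon}$, and the first term disappears if the constraints are convex. The upper bounds are deterministic and depend only logarithmically on the radius of a Slater ball. The lower bounds hold for randomized methods, when the dimension and the inverse of this radius are polynomially large.

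## 1 Introduction

Lasserre [7] showed that, under the Slater condition and a nondegeneracy condition, the KKT conditions characterize the minimizers of a differentiable convex function over a convex set, even if the functions describing the set are not convex. Dutta and Lalitha [4] treated regular locally Lipschitz constraints. Martínez-Legaz [12] unified the two results by means of tangential subdifferentials, and allowed the objective function to be pseudoconvex. So, as far as optimality conditions are concerned, any nondegenerate description of a convex set is as good as a convex one. We ask whether this is also true of the cost of solving the problem. It is not, and we find the exact loss, up to logarithms (Theorem 13).

We consider weakly convex constraints. These include the sums of a convex function and a function with Lipschitz gradient, which are basic examples of tangentially convex functions. Let $\mu$, $M$ and $\sigma$ be the weak convexity, Lipschitz and nondegeneracy constants of the constraint. Let $D$ bound the distance from a given Slater point to a solution, and put $\kappa=\mu D/\sigma$ and $A=M/\sigma$. For a Lipschitz pseudoconvex objective and relative accuracy $\varepsilon$, the worst-case number of queries in high dimension is

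$$A^2\left(\kappa^{2/3}+\varepsilon^{-2}\right),$$

up to logarithmic factors. Only the second term is present for a convex constraint. The same bound governs the approximate solution of the KKT conditions of [12] (Corollary 14).

In the setting of [7], with $\mu$-Lipschitz constraint gradients, a linear objective and fixed accuracy, about $\kappa^{1/2}$ queries suffice for convex descriptions, whereas nonconvex ones need about $\kappa^{2/3}$. Without a bound on the nonconvexity, the number of queries cannot be bounded independently of the dimension (Proposition 16).

Lasserre [8] proved a convergence result for the logarithmic barrier method, without a complexity bound. Methods based on membership tests [9] apply to any description, at a cost polynomial in the dimension. Radial and gauge methods [10, 17] are dimension-free, but their bounds are polynomial in the inverse radius of a Slater ball. In our bounds this radius appears only inside logarithms. For general weakly convex problems, the methods of [2, 11] approach an $\varepsilon$-KKT point in $O(\varepsilon^{-4})$ steps. For general Lipschitz objectives this task is exponentially hard in the dimension [6]. None of these works determines the cost of describing a convex set by nonconvex functions.

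The exponent $2/3$ is known from the work of Carmon et al. [3] on convex minimization with a ball oracle. That work and [13] suggested our step size rule in the smooth case. We also use normalized subgradient steps [15], projections onto outer approximations [5], and halving schemes in the spirit of recursive regularization [1]. The lower bounds use chains of hidden directions [14] and random rotations [18]. The main new steps are the extraction of globally valid cuts from a nonconvex, nonsmooth constraint (Proposition 5 and Corollary 6) and the constraint functions of Propositions 11 and 12.

The norm $|\cdot|$ is Euclidean, $B(a,R)$ is a closed ball, and $s_+=\max\{s,0\}$. The symbol $\tilde O$ hides factors polylogarithmic in the parameters, never in the dimension.

## 2 Results

As in [12], a function $f$ is *tangentially convex* at $x$ if its directional derivative $f'(x,\cdot)$ exists and is finite and convex. This derivative is then the support function of a nonempty compact convex set $\partial_Tf(x)$. Such a function is *pseudoconvex* at $x$ if $f'(x,y-x)\ge0$ implies $f(y)\ge f(x)$.

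We minimize $f:\mathbb R^n\to\mathbb R$ over $S=\{x:g(x)\le0\}$, where $g=\max_i g_i$ and $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$. We assume the following.

- **(A1)** $S$ is convex and contains a given ball $B(x_0,\rho)$. The function $f$ attains its minimum $f^*$ over $S$ at some $x^*\in B(x_0,D)$, where $D\ge\rho$.
- **(A2)** $g+\frac\mu2|\cdot|^2$ is convex.
- **(A3)** $|\xi|\ge\sigma>0$ whenever $g(x)=0$ and $\xi\in\partial_Tg(x)$.
- **(A4)** $f$ is $G$-Lipschitz, and is tangentially convex and pseudoconvex at every point.

We rescale $x$, $f$ and $g$ so that $D=G=\sigma=1$. Then $\mu$ becomes $\kappa$, and by enlarging it we may assume that $\kappa\ge1$.

**Definition 1** *In the* nonsmooth case, *$g$ is $A$-Lipschitz, with $A\ge1$, and a query at $x$ returns $f(x)$, $g(x)$ and one tangential subgradient of each function.*

*In the* smooth case, *$f$ is convex with $L$-Lipschitz gradient, every $g_i$ has a $\kappa$-Lipschitz gradient, and a query returns the values and gradients of $f,g_1,\dots,g_m$.*

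*An* $\varepsilon$-solution *is a point $x\in S$ with $f(x)\le f^*+\varepsilon$.*

The constants are known to the method. We count only queries, and the output counts as the last one.

**Remark 2** Suppose that $S$ is compact and the $g_i$ are weakly convex. Then (A3), for some $\sigma$, follows from the condition of [4, 7] that $0\notin\partial_Tg_i(x)$ whenever $x\in S$ and $g_i(x)=0$. Indeed, every $\xi\in\partial_Tg_i(x)$ is then normal to $S$ at $x$, so $\langle\xi,x-x_0\rangle\ge\rho|\xi|>0$. Hence $0\notin\partial_Tg(x)$, and compactness gives $\sigma$.

By (A2) and (A4),

$$g(y)\ge g(x)+\langle\xi,y-x\rangle-\tfrac\kappa2|y-x|^2\qquad(\xi\in\partial_Tg(x)),\tag{1}$$

$$f(y)<f(x)\ \Longrightarrow\ \langle\xi,y-x\rangle<0\qquad(\xi\in\partial_Tf(x)).\tag{2}$$

By (2), no point is a convex combination of points with smaller values of $f$. So the sublevel sets of $f$ are convex.

Let $P$ be the projection onto $S$ and $d(y)=|y-Py|$. Both $P$ and $I-P$ are nonexpansive. Nearly feasible points can be made feasible: if $q\in S$ and $|p-q|\le\delta$, with $0<\delta\le\rho$, then

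$$w:=p+\tfrac\delta\rho(x_0-p)\in S,\qquad |w-q|\le\delta\left(1+|q-x_0|/\rho\right),\tag{3}$$

because $w$ is a convex combination of $q$ and a point of $B(x_0,\rho)$.

We will use [12, Thm. 9] for the single constraint $g$. It says that if $\bar x$ minimizes over $S$ a function $F$ which is tangentially convex at $\bar x$, then

$$0\in\partial_TF(\bar x)+\lambda\,\partial_Tg(\bar x),\qquad\lambda g(\bar x)=0\tag{4}$$

for some $\lambda\ge0$. This also holds for a local minimizer, since such a point minimizes $F'(\bar x,\cdot-\bar x)$ over $S$.

**Proposition 3** *If $y\notin S$, then $y-Py=\lambda\xi$ with $\xi\in\partial_Tg(Py)$ and $0<\lambda\le d(y)$. Moreover, $g(y)\ge d(y)-\frac\kappa2d(y)^2$.*

**Proof.** Apply (4) to $F=\frac12|\cdot-y|^2$. We get $\lambda>0$, hence $g(Py)=0$ and $|\xi|\ge1$. The last assertion follows from (1) at $Py$. ■

Thus $g$ controls the distance to $S$ within distance $1/\kappa$ of it. Farther away it may be constant. The next four results concern the nonsmooth case.

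**Lemma 4** *Let $0<\beta\le1$, $0<h\le\beta^2/(4\kappa)$ and $d(y)\le h$. With at most $1+16A^2/\beta^4$ queries one finds a point $p$ such that $|p-Py|\le\beta h$ and*

$$\langle y-p,s-Py\rangle\le300A\kappa h^{3/2}/\beta^2\qquad\forall s\in S\cap B(Py,11).$$

**Proof.** Put $\alpha=\beta^2/2$, $q=Py$ and $p_0=y$. As long as $g(p_i)>\alpha h$, take $\xi_i\in\partial_Tg(p_i)$, set $\ell_i=g(p_i)+\langle\xi_i,\cdot-p_i\rangle$, and let $p_{i+1}$ be the projection of $y$ onto

$$Q_{i+1}=\{x:\ell_j(x)\le\alpha h/2,\ j=0,\dots,i\}.$$

If $|q-p_j|\le h$ for all $j\le i$, then (1) gives $\ell_j(q)\le\kappa h^2/2\le\alpha h/4$. In that case $q\in Q_{i+1}$, and

$$|y-p_{i+1}|^2+|p_{i+1}-q|^2\le|y-q|^2\le h^2.$$

By induction, these inequalities hold throughout.

Since the polyhedra are nested and $\ell_i$ is $A$-Lipschitz,

$$|y-p_{i+1}|^2-|y-p_i|^2\ge|p_{i+1}-p_i|^2\ge\left(\frac{\alpha h}{2A}\right)^2.$$

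So the process stops after at most $4A^2/\alpha^2$ steps, at a point $p$ with $g(p)\le\alpha h$. As $d(p)\le h\le1/\kappa$, Proposition 3 gives $d(p)\le2\alpha h$. Hence

$$|p-q|^2=\langle y-p,q-p\rangle+\langle y-q,p-q\rangle\le0+h\,d(p)\le\beta^2h^2.$$

Write $y-p=\sum\lambda_j\xi_j$, where $\lambda_j\ge0$ and only constraints active at $p$ occur. Then

$$\frac{\alpha h}4\sum\lambda_j\le\langle y-p,p-q\rangle\le\frac{h^2}2,$$

so $\sum\lambda_j\le4h/\beta^2$.

For $s\in S\cap B(q,11)$, the point $q+\sqrt h\,(s-q)$ belongs to $S$ and lies within $12\sqrt h$ of $p_j$. Thus (1) yields

$$0\ge-Ah+\sqrt h\,\langle\xi_j,s-q\rangle-72\kappa h.$$

Therefore $\langle\xi_j,s-q\rangle\le73A\kappa\sqrt h$. Multiplying by $\lambda_j$ and summing completes the proof. ■

The error in this inequality is too large for separating $y$ from $S$. We reduce it by approaching $S$ along an almost constant normal direction. Let $\Omega=B(x_0,5)$.

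**Proposition 5** *There is an absolute constant $c>0$ with the following property. Let*

$$0<h\le h_*:=\frac{c}{\kappa\log^2(2A\kappa/\rho)}.$$

*There is a procedure which, given $y\in\Omega$, makes $O\big(A^2\log^5\frac{2A\kappa}{\rho h}\big)$ queries and either fails or returns two vectors $w,v$. If $d(y)\le h$, then it does not fail, $w\in S$, and*

$$|w-Py|\le\frac h{50},\qquad|v-(y-Py)|\le\frac h{50},\qquad\langle v,s-Py\rangle\le\frac{h^2}{50}\quad\forall s\in S\cap\Omega.$$

**Proof.** Let $J=\lceil C\log\frac{2A\kappa}{\rho h}\rceil$, where $C$ is a large absolute constant. Put $\beta=1/(1000J)$ and $h_j=2^{1-j}h$. If $c$ is small enough in terms of $C$, then $4\kappa h_0\le\beta^2$.

Start with $y_0=y$. For $j=0,\dots,J$, apply Lemma 4 to $y_j$ and $h_j$, call the result $p_j$, and set $y_{j+1}=(y_j+p_j)/2$. The procedure fails if a polyhedron is empty or the query bound of Lemma 4 is exceeded.

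Assume that $d(y)\le h$, and put $q_j=Py_j$ and $v_j=2^j(y_j-q_j)$. If $d(y_j)\le h_j$, then $y_{j+1}$ lies within $\beta h_{j+1}$ of $(y_j+q_j)/2$, whose projection is $q_j$. By nonexpansiveness,

$$|q_{j+1}-q_j|\le\beta h_{j+1},\qquad|v_{j+1}-v_j|\le2\beta h.$$

By induction, $|v_j-v_0|\le h/500$ and $d(y_j)\le h_j$ for all $j\le J$. Also $|q_J-q_0|\le h/500$.

Let $v=2^J(y_J-p_J)$. Then $|v-v_0|\le h/250$, and in particular $|v|\le2h$. For $s\in S\cap\Omega$ we have $|s-q_J|\le11$, so Lemma 4 gives

$$\langle v,s-q_0\rangle\le\frac{600A\kappa h\sqrt{h_J}}{\beta^2}+\frac{h^2}{250}.$$

Let $w$ be obtained from $p_J$ by (3), with $\delta=h_J$. Then $w\in S$ and $|w-q_0|\le7h_J/\rho+h/500$. For $C$ large enough, these are the required bounds. ■

It follows that we can either advance along a segment or separate its far end from $S\cap\Omega$ by a margin much larger than $h$.

**Corollary 6** *Let $0<h\le h_*$, $0<\tau\le1$, $x\in S\cap\Omega$ and $z\in\Omega$. With $\tilde O(A^2)$ queries one finds either*

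*(i) a point $w\in S$ with $|w-(1-\tau)x-\tau z|\le h$, or*

*(ii) a unit vector $u$ with $\langle u,z-s\rangle\ge h/(6\tau)$ for all $s\in S\cap\Omega$.*

**Proof.** Call $y$ *accepted* if the procedure of Proposition 5 returns $w$ with $g(w)\le0$ and $|w-y|\le3h/4$. Accepted points satisfy $d(y)\le h$. Points with $d(y)\le0.7h$, in particular $x$, are accepted.

If $(1-\tau)x+\tau z$ is accepted, we have (i). Otherwise, $O(\log(1/h))$ bisection steps give an accepted point $y=(1-t)x+tz$, with $t\le\tau$, lying within $h/5$ of a rejected one. Then $h/2\le d(y)\le h$, so $t>0$.

The vector $v$ returned at $y$ satisfies $|v|\le1.02h$ and $\langle v,y-Py\rangle\ge0.23h^2$. For $s\in S\cap\Omega$,

$$t\langle v,z-s\rangle=\langle v,y-Py\rangle-(1-t)\langle v,x-Py\rangle-t\langle v,s-Py\rangle\ge0.21h^2.$$

Thus (ii) holds with $u=v/|v|$. ■

**Proposition 7** *Let $a\in S\cap B(x_0,3)$, $0<R\le1$ and $0<\eta\le\min\{1/2,h_*^{1/3}\}$. With $\tilde O(A^2\eta^{-2})$ queries one finds $x\in S\cap B(a,(1+\eta)R)$ such that*

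$$f(x)\le\min_{S\cap B(a,R)}f+4\eta R.$$

**Proof.** Put $\tau=\eta^2$ and $h=\eta^3R$. Given a level $\gamma$, start from $x=z=a$ and repeat the following step.

- If $f(z)>\gamma+\eta R$, take $\xi\in\partial_Tf(z)$ and put $u=\xi/|\xi|$. Otherwise apply Corollary 6.
- If a point $w$ was obtained, replace $x$ by $w$. We call this a *move*.
- If a unit vector $u$ was obtained, replace $z$ by the projection of $z-\frac{\eta R}6u$ onto $B(a,R)$. We call this a *cut*.

The run stops after $\lceil\eta^{-2}\log(1/\eta)\rceil$ moves. It is abandoned if $\xi=0$ or if there are more than $36/\eta^2$ cuts.

For a convex set $E$ containing $z$, a move satisfies

$$\operatorname{dist}(w,E)\le(1-\tau)\operatorname{dist}(x,E)+h.\tag{5}$$

Taking $E=B(a,R)$, we see that $x$ stays within $h/\tau=\eta R$ of this ball. In particular, $x\in\Omega$.

Suppose that some $s\in S\cap B(a,R)$ has $f(s)\le\gamma$. If $f(z)>\gamma+\eta R$, then $f<f(z)$ on $B(s,\eta R)$, so (2) gives $\xi\ne0$ and $\langle u,z-s\rangle\ge\eta R$. A cut from Corollary 6 has $\langle u,z-s\rangle\ge\eta R/6$. Hence each cut decreases $|z-s|^2$ by at least $(\eta R/6)^2$, and the run is not abandoned.

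At every move, $z$ belongs to the convex set $E=B(a,R)\cap\{f\le\gamma+\eta R\}$. By (5), the final point satisfies $\operatorname{dist}(x,E)\le2\eta R$. Therefore $f(x)\le\gamma+3\eta R$.

So each run either gives such a point or proves that $\gamma<\min_{S\cap B(a,R)}f$. Bisection on $\gamma\in[f(a)-R,f(a)]$, to precision $\eta R$, completes the proof. ■

In the smooth case, projections of points near $S$ can be computed to high accuracy.

**Lemma 8** *In the smooth case, let $r=1/(8\kappa)$ and $0<\delta\le r$. Given $y$, with $O\big(\log\frac{2+|y-x_0|}{\rho\delta}\big)$ queries one finds a point $w$ such that, if $d(y)\le r$, then $w\in S$ and $|w-Py|\le\delta$.*

**Proof.** Assume that $d(y)\le r$, and put $q=Py$ and $\Phi=\frac12|\cdot-y|^2+rg_+$. The point $q$ minimizes $\Phi$. This is clear if $y\in S$. Otherwise, with $\lambda\le r$ from Proposition 3, inequality (1) gives

$$\Phi(x)\ge\tfrac12|x-y|^2+\lambda g(x)\ge\Phi(q)+\tfrac{1-\lambda\kappa}2|x-q|^2.$$

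Let $\Phi_p$ be obtained from $\Phi$ by linearizing every $g_i$ at $p$, and let $p^+$ be its minimizer. The function $\Phi_p$ is $1$-strongly convex, and $|\Phi-\Phi_p|\le|\cdot-p|^2/16$. Hence

$$\Phi(q)+\tfrac1{16}|q-p|^2\ge\Phi_p(q)\ge\Phi(q)-\tfrac1{16}|p^+-p|^2+\tfrac12|p^+-q|^2.$$

Since $|p^+-p|^2\le2|p^+-q|^2+2|p-q|^2$, we get $|p^+-q|^2\le\frac12|p-q|^2$. It remains to iterate from $p=y$ and apply (3). ■

**Proposition 9** *In the smooth case, for $0<\varepsilon\le1$, an $\varepsilon$-solution can be found with $\tilde O\big(\kappa^{2/3}+\sqrt{(\kappa+L)/\varepsilon}\big)$ queries.*

**Proof.** Let $r=1/(8\kappa)$ and $\bar\lambda=\min\{1/L,r/2\}$. We use Lemma 8 with a tolerance $\delta\le r/8$, chosen below. Start with $x=z=x_0$ and $W=\bar\lambda$, and iterate as follows while $W<2/\varepsilon$.

Let $\bar\tau\in(0,1/2]$ solve $2\bar\tau^2W=(1-\bar\tau)\bar\lambda$. Call a point $y$ accepted if Lemma 8 returns a feasible point within $r/2$ of it. This is the case whenever $d(y)\le3r/8$.

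If $(1-\bar\tau)x+\bar\tau z$ is accepted, take $\tau=\bar\tau$; this is a *long* step. Otherwise, bisection gives $\tau<\bar\tau$ with $r/4\le d((1-\tau)x+\tau z)\le r/2$; this is a *short* step. Put

$$y=(1-\tau)x+\tau z,\qquad W^+=\frac W{1-\tau},\qquad\lambda=2\tau^2W^+\le\bar\lambda.$$

The point $y-\lambda\nabla f(y)$ lies within $r$ of $S$. Let $x^+\in S$ be its approximate projection, given by Lemma 8. Let $z^+$ be the projection of $z-(y-x^+)/(2\tau)$ onto $B(x_0,1)$.

To analyze the iteration, put $s=(1-\tau)x+\tau x^*$ and $\Gamma=(y-x^+)/\lambda$. The projection inequality gives

$$\langle y-\lambda\nabla f(y)-x^+,s-x^+\rangle\le\delta':=\delta(r+|s-x^+|).$$

By the smoothness and convexity of $f$,

$$f(x^+)\le f(s)+\langle\nabla f(y),x^+-s\rangle+\tfrac\lambda2|\Gamma|^2\le f(s)+\tau\langle\Gamma,z-x^*\rangle-\tfrac\lambda2|\Gamma|^2+\tfrac{\delta'}\lambda.$$

Subtract $f^*$, multiply by $W^+$, and note that $(y-x^+)/(2\tau)=\tau W^+\Gamma$. For $V=W(f(x)-f^*)+\frac12|z-x^*|^2\ge0$, we obtain

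$$V^+\le V-\frac{|y-x^+|^2}{8\tau^2}+\frac{\delta'}{2\tau^2}.\tag{6}$$

Initially $V\le1$. During the first $K$ iterations we have $|x-x_0|\le K+1$ and

$$\tau\ge\min\left\{\sqrt{\varepsilon\bar\lambda/8},\ \frac r{4(K+2)}\right\}.$$

So we can choose $\delta$, inverse polynomial in $K$, $1/\varepsilon$ and $1/\bar\lambda$, such that the last terms of (6) sum to at most $1$. Then $V\le2$ throughout these iterations.

We always have $W\le4/\varepsilon$, and a long step increases $\sqrt W$ by at least $\sqrt{\bar\lambda}/4$. Thus there are at most $8/\sqrt{\varepsilon\bar\lambda}$ long steps.

In a short step, $|y-x^+|\ge r/4$. Summing over the short steps, we get $\sum\tau^{-2}\le256/r^2$ from (6), and $\sum\tau\le\log\frac4{\varepsilon\bar\lambda}$ from the growth of $W$. By Hölder's inequality, their number is at most

$$\left(\frac{256}{r^2}\right)^{1/3}\left(\log\frac4{\varepsilon\bar\lambda}\right)^{2/3}.$$

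If $K$ exceeds the sum of these two bounds, the method stops within $K$ iterations. At that time $f(x)-f^*\le2/W\le\varepsilon$. ■

We turn to lower bounds. Fix a unit vector $e$. Given orthonormal vectors $U=(u_1,\dots,u_N)$ orthogonal to $e$, write $t=\langle e,x\rangle$ and $z_k=\langle u_k,x\rangle$. In all our examples, $x_0=0$, $f(x)=-t$, there is one constraint, and $S\subseteq B(0,1)$. We even allow a query to return the germ of $g$ at the query point.

**Lemma 10** *Let $\zeta>0$, let a constraint $g_U$ be given for every $U$, and put*

$$O_i=\{x:|x|>2\}\cup\{x:|z_k|<\zeta\ \ \forall k\ge i\}.$$

*Assume that, for each $i\le N$, $g_U$ agrees on $O_i$ with a function $g_U^i$ which depends on $U$ only through $u_1,\dots,u_i$. Assume also that $O_N$ contains no $\varepsilon$-solution. If $n\ge N+12N^2/\zeta^2$, then every randomized method making at most $N$ queries fails, for some $U$, with probability at least $2/3$.*

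**Proof.** Choose $U$ uniformly at random. Consider the auxiliary run in which the $i$-th query $x^i$ is answered using $g^i_U$. Then $x^i$ depends only on the random seed and on $u_1,\dots,u_{i-1}$.

Given these data, each $u_k$ with $k\ge i$ is uniform on the unit sphere of a space of dimension at least $n-N$. If $|x^i|\le2$, Chebyshev's inequality bounds the probability that $|\langle u_k,x^i\rangle|\ge\zeta$ by $4/((n-N)\zeta^2)$.

So, with probability at least $2/3$, we have $x^i\in O_i\subseteq O_N$ for all $i$. Since the sets $O_i$ are open, the true run then coincides with the auxiliary one, and it fails. Averaging over $U$ gives the result. ■

**Proposition 11** *Let $\kappa\ge2$ and $0<\varepsilon\le1/16$. In the smooth case, with $\rho=1/\kappa$ and $n$ at least a fixed polynomial in $\kappa/\varepsilon$, a method that finds an $\varepsilon$-solution with probability at least $1/2$ needs, in the worst case, more than*

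$$\max\left\{(\kappa/64)^{2/3},\ \sqrt{\kappa/(1024\varepsilon)}\right\}$$

*queries. This holds even if $f$ is linear and all sublevel sets of $g$ are convex.*

**Proof.** Let $N$ be the integer part of this maximum; we may assume that $N\ge1$. Put

$$r=\frac1\kappa,\qquad\theta=\frac1{16\varepsilon\sqrt N},\qquad\Delta=\frac1{16N^{3/2}},\qquad\zeta=\frac\Delta4.$$

The choice of $N$ gives $2r/\sqrt{1+\theta^2}\le\Delta/2$. Define

$$Z_i=\{x\in B(0,\tfrac12):\theta t-z_k\le k\Delta,\ k=1,\dots,i\}.$$

Let $\varphi:[0,\infty)\to\mathbb R$ be given by

$$\varphi(r)=0,\qquad\varphi'(s)=\frac1r\min\{s,(2r-s)_+\},\tag{7}$$

and put $g^i=\varphi(\operatorname{dist}(\cdot,Z_i))$ and $g=g^N$.

The gradient of $g$ is the composition of the $\kappa$-Lipschitz map $v\mapsto\varphi'(|v|)v/|v|$ with the nonexpansive residual of the projection onto $Z_N$. Moreover, $S=Z_N+B(0,r)$, and $|\nabla g|=1$ wherever $g=0$. So all the assumptions hold, and the sublevel sets of $g$ are convex.

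Let $x\in O_i$. If $\operatorname{dist}(x,Z_i)\ge2r$, then $g(x)=g^i(x)=\varphi(2r)$. Otherwise $|x|\le2$, so $|z_k|<\zeta$ for $k\ge i$. The projection $x'$ of $x$ onto $Z_i$ satisfies

$$x-x'=b+\nu x',\qquad b=\sum_{k\le i}\lambda_k(\theta e-u_k),\qquad\nu,\lambda_k\ge0.$$

By complementarity, $\langle b,x'\rangle\ge0$. Hence $|b|\le2r$ and $\lambda_i\le\Delta/2$. For $k>i$, the coordinates of $x'$ therefore satisfy

$$z_i'-z_k'=\frac{z_i+\lambda_i-z_k}{1+\nu}\le\Delta.$$

Thus, at $x'$, the $i$-th linear inequality implies all the later ones. So $x'\in Z_N$ and $g(x)=g^i(x)$.

If $x\in S\cap O_N$, the same computation with $i=N$ gives $z'_N\le\Delta$. Hence $\theta t'\le2N\Delta$, that is, $t'\le2\varepsilon$, and so $t\le2\varepsilon+r$. On the other hand, $4\varepsilon e+\frac1{4\sqrt N}\sum u_k\in Z_N$, so the maximum of $t$ over $S$ is at least $4\varepsilon+r$. Lemma 10 now applies. ■

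In the nonsmooth case, each link of the chain can be replaced by about $A^2$ links. Nondegeneracy requires $g$ to measure the Euclidean norm of all the violations. The gradient of that norm would reveal many hidden directions at once, so we must keep it inactive on the directions not yet found.

**Proposition 12** *Let $A\ge24$, $\kappa\ge1$ and $0<\varepsilon\le1/16$. In the nonsmooth case, with $n$ and $1/\rho$ at least a fixed polynomial in $A\kappa/\varepsilon$, a method that finds an $\varepsilon$-solution with probability at least $1/2$ needs, in the worst case, at least $c'A^2(\kappa^{2/3}+\varepsilon^{-2})$ queries, even for linear $f$. Here $c'>0$ is an absolute constant.*

**Proof.** Put $a=\lfloor A/24\rfloor$. We give two examples, both of the form

$$g=3(F-\zeta),\qquad F=\max\left\{8a\left(|x|-\tfrac12\right),H\right\}.$$

The function $H$ is built from the affine functions $\ell_k=\theta t-z_k-b_k$, where $\theta\le1$, $b_1>0$ and $b_{k+1}-b_k\ge\omega=2\zeta$.

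*First example.* Take

$$N=\left\lfloor\frac{a^2}{256\varepsilon^2}\right\rfloor,\quad\theta=\frac1a,\quad\omega=\frac\varepsilon{aN},\quad b_k=k\omega,\quad H=2a\max_k(\ell_k)_+.$$

*Second example,* for $\kappa\ge144$. Take

$$J=\left\lfloor(\kappa/144)^{2/3}\right\rfloor,\quad N=a^2J,\quad\theta=N^{-1/2},\quad r=\frac6\kappa,\quad\Delta=\frac ra,\quad\omega=\frac\Delta N.$$

Split $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_J$ of size $a^2$, and put $b_k=j\Delta+k\omega$ for $k\in I_j$. Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{1,(2-s/r)_+\}$. Thus $\psi(s)=s$ on $[0,r]$ and $\psi\le3r/2$. Set

$$m_j=\max_{k\in I_j}(\ell_k)_+,\qquad m_{J+1}=0,\qquad e_j=\Big(\sum_{k\in I_1\cup\dots\cup I_{j-1}}(\ell_k)_+^2\Big)^{1/2},$$

$$H_j=\psi(e_j)+2a\,m_j,\qquad H=\max_{1\le j\le J+1}H_j.$$

*The assumptions.* In the first example $g$ is convex. In the second, each $e_j$ is convex and $\sqrt2$-Lipschitz, while $\psi$ is nondecreasing with a $(1/r)$-Lipschitz derivative. So $\psi(e_j)+|\cdot|^2/r$ is convex, and (A2) holds with $6/r=\kappa$.

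In both examples, $H(0)=0$ and $H$ is $5a$-Lipschitz. Hence $g$ is $A$-Lipschitz, $B(0,\zeta/(8a))\subseteq S\subseteq B(0,1)$, and the first term of $F$ is the larger one for $|x|>2$.

Let $\tilde F\ge F$ be the convex function obtained by replacing $\psi$ with the identity; in the first example, $\tilde F=F$. In the second, $F<r$ implies $e_{J+1}<r$, and hence $F=\tilde F$. Since $\zeta<r$, the set $S=\{\tilde F\le\zeta\}$ is convex, and $F=\tilde F$ near it.

From any $x$ we can reach a point where all $\ell_k\le0$ by moving a distance at most $\tilde F(x)$. In the first example we decrease $t$, and in the second we increase each $z_k$ by $(\ell_k)_+$. Moving then towards $0$ by at most $2\tilde F(x)$, we reach a zero of $\tilde F$. So all subgradients of $\tilde F$ have norm at least $1/3$ wherever $\tilde F>0$. This proves (A3).

*The chain property.* Suppose that $|z_k|<\zeta$ for all $k\ge i$. Then $\ell_k<\ell_i$ for $k>i$, which settles the first example.

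In the second, let $i\in I_j$. The functions $H_1,\dots,H_j$ are determined by $\ell_1,\dots,\ell_i$, so it suffices to show that $H_l\le H_j$ for $l>j$. Note that $\ell_k<\ell_i-\Delta$ for every $k$ in a later block. If $m_j\le\Delta$, all these $\ell_k$ are negative, and

$$H_l=\psi(e_{j+1})\le\psi(e_j)+a\,m_j\le H_j.$$

If $m_j>\Delta$, then $m_l\le m_j-\Delta$, and

$$H_l\le\tfrac32r+2a\,m_j-2r\le H_j.$$

*The gap.* A point of $S\cap O_N$ satisfies $\theta t\le b_N+\omega$. This gives $t\le2\varepsilon$ in the first example and $t\le3J^{3/2}r\le1/8$ in the second. But $T(e+\theta\sum u_k)$ is feasible, with $T=4\varepsilon$ and $T=1/4$ respectively. So $O_N$ contains no $\varepsilon$-solution.

By Lemma 10, more than $N$ queries are needed in each example. The larger of the two bounds gives the result; for $\kappa<144$ the first example suffices. ■

We can now state the main result.

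**Theorem 13** *Assume (A1)–(A4), normalized so that $D=G=\sigma=1\le\kappa$, and let $0<\varepsilon\le1/16$. In every dimension, a deterministic method finds an $\varepsilon$-solution with*

*i) $\tilde O\big(A^2(\kappa^{2/3}+\varepsilon^{-2})\big)$ queries in the nonsmooth case,*

*ii) $\tilde O\big(\kappa^{2/3}+\sqrt{(\kappa+L)/\varepsilon}\big)$ queries in the smooth case.*

*The radius $\rho$ enters only the logarithmic factors. When $n$ and $1/\rho$ exceed a fixed polynomial in the other parameters, these bounds are optimal up to those factors, even for randomized methods and linear objectives: i) for $A\ge24$, and ii) for $\kappa\ge\max\{2,L\}$.*

**Proof.** For i), apply Proposition 7 with $a=x_0$, $R=1$ and $\eta=\min\{\varepsilon/4,h_*^{1/3}\}$. Statement ii) is Proposition 9. Optimality follows from Propositions 11 and 12. ■

The optimality conditions of [12] can be solved approximately at the same cost. Call $x\in S$ a *$(\delta,\varepsilon)$-KKT point* if there are $\hat x\in S\cap B(x,\delta)$ and $\lambda\ge0$ such that

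$$\operatorname{dist}\big(0,\partial_Tf(\hat x)+\lambda\,\partial_Tg(\hat x)\big)\le\varepsilon,\qquad\lambda g(\hat x)=0.$$

**Corollary 14** *In the nonsmooth case, let $0<\delta\le\varepsilon\le1/48$. A deterministic method finds a $(\delta,\varepsilon)$-KKT point with $\tilde O\big(A^2(\kappa^{2/3}+\varepsilon^{-2})\big)$ queries, where $\delta$ enters only the logarithmic factors. This is optimal in the sense of Theorem 13 i).*

**Proof.** Put $J=\lceil\log_2(1/\delta)\rceil$ and $\eta=\min\{h_*^{1/3},\varepsilon/(24(J+1))\}$. Call $x\in S$ *$(R,\theta)$-flat* if $f\ge f(x)-\theta R$ on $S\cap B(x,R)$. Proposition 7, with $a=x_0$ and $R=1$, gives a $(1,4\eta)$-flat point.

Given an $(R,\theta)$-flat point $x^0$, put $R'=R/(2+2\eta)$. Apply Proposition 7 with radius $R'$, first at $x^0$ to obtain $x^1$, and then at $x^1$ to obtain $x^2$. Since $|x^2-x^0|\le R$, some $i\in\{0,1\}$ satisfies $f(x^i)-f(x^{i+1})\le\theta R/2$. This $x^i$ is $(R',(1+\eta)\theta+4\eta)$-flat.

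Repeat this $J$ times; all the centers stay in $B(x_0,3)$. As $4\eta(J+1)(1+\eta)^J\le\varepsilon/2$, we obtain an $(R,\varepsilon/2)$-flat point $x$ with $R\le\delta$.

Let $\hat x$ minimize $F=f+\varepsilon|\cdot-x|$ over $S\cap B(x,R)$. Flatness gives $|\hat x-x|\le R/2$, so $\hat x$ is a local minimizer of $F$ over $S$. Now (4) and the inclusion $\partial_TF(\hat x)\subseteq\partial_Tf(\hat x)+B(0,\varepsilon)$ show that $x$ is a $(\delta,\varepsilon)$-KKT point.

In the examples of Proposition 12, $f$ is linear and $S$ has diameter at most $2$. Since the elements of $\lambda\,\partial_Tg(\hat x)$ are normal to $S$, a $(\delta,\varepsilon)$-KKT point is a $3\varepsilon$-solution. The lower bound follows. ■

**Remark 15** If $g$ is convex, we may take $\kappa=1$ in Theorem 13 i), and the bound becomes $\tilde O(A^2\varepsilon^{-2})$.

In the smooth case, convexity of the $g_i$ removes the term $\kappa^{2/3}$ from ii). Indeed, the proof of Proposition 3 then gives $g_+\ge d$ everywhere, so $f(x)+2g_+(x)\ge f(Px)+d(x)$. Apply Nesterov's method for maxima of smooth convex functions [16, Sect. 2.3] to $f+2g_+$. After $O(\sqrt{(\kappa+L)/\varepsilon})$ queries it gives $x$ with $f(Px)+d(x)\le f^*+\varepsilon/2$.

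The point $Px$ minimizes $\frac12|\cdot-x|^2+\varepsilon g_+$. The strongly convex version of the same method approximates it in $\tilde O(\sqrt{1+\varepsilon\kappa})$ queries, and (3) gives an $\varepsilon$-solution. So, at fixed accuracy and for linear $f$, convex descriptions cost $\tilde O(\kappa^{1/2})$ queries, while the descriptions in Proposition 11 cost at least a constant times $\kappa^{2/3}$.

Finally, we show that a quantitative assumption such as (A2) is necessary, even when the Slater ball has a fixed radius.

**Proposition 16** *Consider the problems satisfying (A1), (A3) and (A4) with $D=G=\sigma=1$ and $\rho=1/30$, in which $f$ is linear and $g$ is continuously differentiable and $1$-Lipschitz. For large $n$, every randomized method making at most $n/100$ queries fails, on one of these problems, to find a $\frac1{16}$-solution with probability at least $2/3$.*

**Proof.** Choose a unit vector $u\perp e$ and a number $b\in[\frac1{20},\frac1{10}]$, independently and uniformly. Let $z=\langle u,x\rangle$ and $Z=\{x\in B(0,\frac12):t-z\le b\}$. Take $f=-t$ and $g=\varphi(\operatorname{dist}(\cdot,Z))$, with $\varphi$ as in (7) and $r=2^{-n}/1000$.

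On the set $\{t-z>b+3r\}$, the function $g$ is constant. On $\{t-z<b-3r\}$, it equals $\varphi(\operatorname{dist}(\cdot,B(0,\frac12)))$. So a query outside the slab $|t-z-b|\le3r$ has at most two possible answers, neither of which depends on $u$ or $b$.

For a fixed seed, these answers define a tree with at most $2^{n/100}$ query points. Each point lies in the slab with probability at most $120r$. So the run follows the tree with probability at least $0.88$.

The maximum of $t$ over $S$ is at least $1/\sqrt8$. Hence a $\frac1{16}$-solution lies in $B(0,1)$ and has $z\ge1/6$. By the usual bound for spherical caps, a fixed point has these properties with probability at most $\exp(-(n-1)/72)$. A union bound over the tree completes the proof. ■
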